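# A criterion for Lyapunov stabilization by continuous static feedback in the presence of persistent disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a continuous static state feedback can keep a nonlinear system near an equilibrium under all small persistent disturbances. We treat smooth systems of dimension at least three that satisfy the Lie rank condition and whose equilibrium pairs have codimension at least two. The last assumption follows from the others for control-affine systems. In this class we prove that such a feedback exists whenever any causal controller does the job with small inputs, and we give an equivalent open-loop condition. Brockett's condition is not needed, and convergence to the equilibrium is not claimed. If a homogeneous approximation of the system meets the assumptions and the open-loop condition, we also obtain Hölder bounds on the state.

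## 1. Introduction and problem formulation

This paper concerns the control system

$$\dot x=f(x,u)+w(t),\qquad t\ge0, \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and a bounded measurable disturbance $w$. The desired state is the equilibrium $(x,u)=(0,0)$.

### Notation and assumptions

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the essential supremum over time, and $B_\varepsilon$ is the open ball of radius $\varepsilon$ about $0$.
- *Smooth* means $C^\infty$. A function is *flat* at a point if it vanishes there with all its derivatives.
- The system is *control-affine* if $f=g_0(x)+\sum_{i=1}^m g_i(x)u_i$, and *driftless* if also $g_0=0$.
- An *$\varepsilon$-arc* is a solution of $\dot x=f(x,u)$ on an interval $[a,b]$, $a<b$, with measurable $u$, $\|x\|<\varepsilon$ and $\|u\|<\varepsilon$.
- An arc is *regular* on an interval if $u$ is smooth and its linearization $\dot\xi=A(t)\xi+B(t)\nu$ is controllable on that interval. Here $A=\partial_xf$ and $B=\partial_uf$ along the arc.
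- A *causal controller* is any map from disturbances $w$ to measurable inputs $u$ such that $u|_{[0,t]}$ depends only on $w|_{[0,t]}$ for every $t$.
- A *solid torus* is a compact smooth domain diffeomorphic to the product of a circle and a closed $(n-1)$-ball.

Vrabel (2017) studies stabilization in the presence of disturbances. For underactuated systems he accepts stability in the sense of Lyapunov when asymptotic stability is out of reach. His example is the chained system

$$\dot x=(u_1,\ u_2,\ x_2u_1)^T. \tag{2}$$

It violates the necessary condition of Brockett (1983), but the feedback $u=(\lambda_1x_1,\lambda_2x_2)$ with $\lambda_i<0$ makes it Lyapunov stable.

This stability does not survive a disturbance. If we add $w=(0,0,\delta)$ and start at the origin, then $x_3(t)=\delta t$. We ask whether another static feedback would be robust and, more generally, which systems admit one.

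Call $u^*:\mathbb R^n\to\mathbb R^m$ a **total stabilizer** if it is continuous, $u^*(0)=0$, and the following holds. For every $\varepsilon>0$ there is $\delta>0$ such that every solution of

$$\dot x=f\big(x,u^*(x+\eta(t))\big)+w(t) \tag{3}$$

with $|x(0)|,\|w\|,\|\eta\|\le\delta$ remains in $B_\varepsilon$. The measurable function $\eta$ is a measurement error.

Taking $w=\eta=0$ gives Lyapunov stability. The definition also covers disturbances entering in Vrabel's general form $f(x,u,w)$ with $f$ continuous, because $f(x,u,w)-f(x,u,0)$ is then a small additive term.

If the linearization at the origin is stabilizable, a linear feedback solves the problem, since asymptotic stability implies stability under persistent disturbances (Malkin, 1944). The question matters when no continuous static feedback gives asymptotic stability.

## 2. Analysis of the general case

The answer is the following theorem.

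**Theorem 1.** *Assume that*

- *(A1) $n\ge3$, $f$ is smooth and $f(0,0)=0$;*
- *(A2) the Lie algebra generated by the vector fields $\partial_u^\alpha f(\cdot,0)$, $|\alpha|\ge0$, has rank $n$ at $x=0$;*
- *(A3) near $(0,0)$, the set $Z=\{(x,u):f(x,u)=0\}$ is contained in a countable union of smooth submanifolds of codimension at least two.*

*Then the following statements are equivalent.*

*(i) For every $\varepsilon>0$ there are $\delta>0$ and a causal controller for which $x(0)=0$ and $\|w\|\le\delta$ imply $\|x\|\le\varepsilon$ and $\|u\|\le\varepsilon$ in (1).*

*(ii) For every $\varepsilon>0$ there is a compact set $Q\ni0$ such that from each point of $Q$ some $\varepsilon$-arc leads to an interior point of $Q$.*

*(iii) There is a total stabilizer.*

*When they hold, the total stabilizer can be chosen smooth on $\mathbb R^n\setminus\{0\}$, and smooth on $\mathbb R^n$ if the system is driftless. For control-affine systems, (A3) follows from (A1) and (A2).*

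The controller in (i) may depend on $\varepsilon$, be discontinuous, have a clock and unlimited memory, and measure the disturbance. The theorem says that none of this enlarges the class of systems for which the problem is solvable.

Condition (ii) holds, with $Q$ a small closed ball, if for each $\varepsilon$ all states near $0$ can be driven arbitrarily close to $0$ by $\varepsilon$-arcs. This includes systems that are small-time locally controllable with small inputs. Two standard facts now apply (Coron, 2007, Chapter 3). An analytic system with this controllability property satisfies (A2), and a smooth driftless system satisfying (A2) has this property. We obtain the following consequence.

**Corollary 1.** *Let $n\ge3$. Every analytic control-affine system that is small-time locally controllable with small inputs at the equilibrium $(0,0)$ has a total stabilizer. Every smooth driftless system satisfying (A2) has a smooth one.*

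For example, the corollary applies to a rigid spacecraft with torques about only two principal axes, provided these have different moments of inertia. That system is locally controllable (Keraï, 1995), but smooth static feedback cannot stabilize it asymptotically (Byrnes and Isidori, 1991).

The usual responses to Brockett's condition enlarge the class of controllers. Coron (1992, 1995) uses time-varying feedback, and Clarke et al. (1997) use discontinuous feedback. Morin and Samson (2003) stabilize perturbed driftless systems practically by means of a dynamic extension. Rifford (2004) keeps static feedback and obtains almost global stabilization of driftless systems, without disturbances.

The closest results on robust invariance under continuous static feedback are obstructions. Kvalheim and Koditschek (2022) prove that if a precompact set of nonzero Euler characteristic can be made strictly invariant, then a Brockett-type condition holds. De Sa and Ames (2026) give versions for barrier functions. These tests say nothing about periodic orbits, as Kvalheim (2023) points out. We show that this exception is available around the equilibrium at arbitrarily small scales, including for systems with drift, a single input, or nonlinear dependence on the input. To our knowledge, Theorem 1 is the first necessary and sufficient condition for the problem posed above.

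Several ingredients of the proof are known. Nested attracting neighborhoods as a mechanism for total stability go back to Seibert (1963). Lemma 1 is a form of the genericity theorems of Sontag (1992) and Coron (1994). Perturbing trajectories into embedded curves in order to define a feedback is an idea of Coron (1995). Lemma 4 combines transverse coordinates (Hauser and Chung, 1994) with a weighted Gramian (Cheng, 1979). The implication (i)⇒(ii) uses extremal aiming (Krasovskii and Subbotin, 1988). We prove the versions we need.

### 2.1. Proof of Theorem 1

The main implication is (ii)⇒(iii). We create a small attracting periodic orbit whose basin contains the origin. This gives a strictly invariant solid torus around the origin, and we nest a sequence of such tori.

Consider the fields $X^u=\partial_t+f(\cdot,u)$ on $\mathbb R\times\mathbb R^n$. By (A2) and $f(0,0)=0$, the Lie algebra generated by $X^u$ and its $u$-derivatives has rank $n+1$ when $(x,u)=(0,0)$. Fix $\varepsilon_0$ such that, for $|x|,|u|<\varepsilon_0$, this rank condition holds for both $f$ and $-f$, and (A3) applies. In Lemmas 1–5, $\varepsilon\le\varepsilon_0$ is fixed.

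**Lemma 1.** *Let $(x,u)$ be a smooth $\varepsilon$-arc on $[a,b]$. There are $v\in C_c^\infty((a,b))$, arbitrarily small in $C^\infty[a,b]$, such that $u+v$ generates a regular $\varepsilon$-arc with the same initial point. The same holds with the terminal point fixed instead.*

*Proof.* Let $\mathcal V$ be a small open neighborhood of $0$ among such $v$. For $v\in\mathcal V$ and $t\in(a,b)$, let $R(t,v)$ be the subspace reachable at time $t$ by the linearization from $\xi(a)=0$. Let its largest dimension be $d$, attained at $(t_0,v_0)$, and put $\bar u=u+v_0$.

Choose $\nu_1,\dots,\nu_d\in C_c^\infty((a,t_0))$ producing a basis of $R(t_0,v_0)$. Choose a scalar $\beta\in C_c^\infty((a,b))$ equal to $1$ near $t_0$. For small $(\lambda,\mu)\in\mathbb R^d\times\mathbb R^m$, let $x_{\lambda,\mu}$ be generated by $\bar u+\sum\lambda_j\nu_j+\beta\mu$, and set

$$\Psi(t,\lambda,\mu)=(t,x_{\lambda,\mu}(t)).$$

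By maximality, $\Psi$ has rank at most $d+1$. At $(t_0,0,0)$ its derivative in $(t,\lambda)$ already has that rank. By the constant rank theorem, its image is locally a manifold $S$ of dimension $d+1$. For all sufficiently small $\mu$, the map $\Psi(\cdot,\cdot,\mu)$ covers one fixed neighborhood of $\Psi(t_0,0,0)$ in $S$.

Near $t_0$ we have $\partial_t\Psi=X^{\bar u(t)+\mu}(\Psi)$. Taking $\mu=u'-\bar u(t)$ shows that $X^{u'}$ is tangent to $S$ near $\Psi(t_0,0,0)$ for every $u'$ near $\bar u(t_0)$. The $u$-derivatives of these fields and their brackets are then tangent too, so $d=n$. Controllability on $[a,t_0]$ implies controllability on $[a,b]$. The last assertion follows by reversing time. ∎

Write $y\rightsquigarrow z$ if a regular $\varepsilon$-arc leads from $y$ to $z$.

**Lemma 2.** *The relation $\rightsquigarrow$ is open in $\mathbb R^n\times\mathbb R^n$ and transitive. If $y\rightsquigarrow z$, the input can be chosen to agree near the two ends with any prescribed smooth functions with values in $B_\varepsilon$. If some $\varepsilon$-arc leads from $y$ to $z$, then $y\rightsquigarrow z'$ for points $z'$ arbitrarily close to $z$.*

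*Proof.* Along a regular arc choose $\nu_1,\dots,\nu_n\in C_c^\infty((a,b))$ whose responses $\xi(b)$ form a basis. The endpoint $E(\lambda)$ for the input $u+\sum\lambda_j\nu_j$ is a diffeomorphism on a small closed ball of parameters, and all these arcs are $\varepsilon$-arcs.

Now move $y$ slightly. On very short end intervals, also interpolate convexly between $u$ and the prescribed functions. The input changes little in $L^1$ and stays in a compact subset of $B_\varepsilon$. By Gronwall's inequality, $E$ changes little in $C^1$. It therefore still has invertible derivative and covers a fixed neighborhood of $z$.

This proves openness and the assertion about the ends. Transitivity follows by concatenating arcs whose inputs vanish near the junction. For the last assertion, mollify the input and apply Lemma 1. ∎

A trajectory of a smooth static closed loop cannot cross itself, or stop and start again. The next lemma removes these defects. It is the only place where (A3) and $n\ge3$ enter the proof of the equivalence.

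**Lemma 3.** *Let a smooth $\varepsilon$-arc $(x,u)$ on $[a,b]$ be regular on both $[a,c]$ and $[c,b]$. Let $C=\bigcup_jC_j$ be a countable union of points and compact embedded smooth curves. Then there is a regular $\varepsilon$-arc $(\tilde x,\tilde u)$ with the same endpoints such that $\tilde u-u$ is flat at $a$ and $b$, and $\tilde x|_{(a,b)}$ is an injective immersion avoiding $C$.*

*Proof.* Consider the Fréchet space of smooth $v:[a,b]\to\mathbb R^m$ flat at both ends. Let $\mathcal X$ consist of those $v$ for which $u+v$ generates an $\varepsilon$-arc from $x(a)$ to $x(b)$ that is regular on $[a,c]$ and on $[c,b]$. This set is nonempty and relatively closed in an open set, so it is a Baire space.

For a nondegenerate closed interval $I\subset[a,c]$, regularity on $I$ is an open condition in $\mathcal X$. It is also dense. To see this, apply Lemma 1 on $I$, and then restore the endpoint $x(b)$ by the implicit function theorem, using $n$ fixed variations supported in $(c,b)$. The correction is small in $C^\infty$ and does not affect the arc on $I$.

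For $I\subset[c,b]$, argue backward from $x(b)$ and restore $x(a)$ by variations supported in $(a,c)$. Using intervals with rational ends, we find a dense subset $\mathcal X_*\subset\mathcal X$ whose arcs are regular on every subinterval.

Fix $v\in\mathcal X_*$ and $a<s<t<b$. With $\xi(a)=0$, the linear map

$$C_c^\infty((a,b))\ni\nu\longmapsto\big(\nu(s),\xi(s),\xi(t),\xi(b)\big) \tag{4}$$

is onto. Indeed, first prescribe $\nu(s)$, and then adjust the other entries in turn by variations supported in $(a,s)$, $(s,t)$ and $(t,b)$.

Let $P$ be a compact set of such pairs $(s,t)$. By compactness, one finite-dimensional space $\Lambda$ of variations makes (4) onto for all pairs in a compact neighborhood of $P$. The small $\nu\in\Lambda$ with $v+\nu\in\mathcal X$ form a manifold $M$. Denote their arcs by $(x_\nu,u_\nu)$. For all these pairs, the map $\nu\mapsto(x_\nu(s),u_\nu(s),x_\nu(t))$ is a submersion on $M$. Consequently the sets

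$$\{(\nu,s):(x_\nu(s),u_\nu(s))\in Z\},\quad \{(\nu,s):x_\nu(s)\in C\},\quad \{(\nu,s,t):x_\nu(s)=x_\nu(t)\},$$

with the times taken from $P$, lie in countable unions of manifolds of dimensions at most

$$\dim M-1,\qquad \dim M+2-n,\qquad \dim M+2-n.$$

Each number is less than $\dim M$, so the three projections to $M$ have measure zero. Thus the condition

$$\dot{\tilde x}(s)\ne0,\quad \tilde x(s)\notin C_j,\quad \tilde x(s)\ne\tilde x(t)\qquad\text{for all }(s,t)\in P$$

is dense in $\mathcal X$. It is also open. Apply Baire's theorem over all $j$ and an exhausting sequence of sets $P$. ∎

**Lemma 4.** *Let $(\gamma,\bar u)$ be a smooth $T$-periodic solution that is regular on $[0,T]$, and suppose $\gamma$ embeds $\mathbb R/T\mathbb Z$ with image $\Gamma$. There is a smooth feedback $\kappa_0$ with $\kappa_0(\gamma(t))=\bar u(t)$ for which $\Gamma$ is asymptotically stable. Moreover, $\Gamma$ has arbitrarily thin solid-torus neighborhoods on whose boundaries the closed-loop field points strictly inward.*

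*Proof.* The normal bundle of $\Gamma$ is an orientable bundle over a circle, so it is trivial. Take tubular coordinates $(\theta,y)\in(\mathbb R/T\mathbb Z)\times\mathbb R^{n-1}$ in which $\gamma(t)=(t,0)$. With $u=\bar u(\theta)+v$, the system becomes

$$\dot\theta=1+O(|y|+|v|),\qquad \dot y=A_\perp(\theta)y+B_\perp(\theta)v+O(|y|^2+|v|^2).$$

Coordinate changes and feedback preserve controllability of the linearization. Hence $(A_\perp,B_\perp)$ is controllable on $[0,T]$. Let $\Phi$ be the transition matrix of $A_\perp$. For large $\mu>0$, the matrix

$$W(t)=\int_t^\infty e^{-2\mu(s-t)}\Phi(t,s)B_\perp(s)B_\perp(s)^T\Phi(t,s)^T\,ds$$

is finite, smooth, periodic and positive definite. It satisfies

$$\dot W=A_\perp W+WA_\perp^T+2\mu W-B_\perp B_\perp^T.$$

Set $v=-B_\perp(\theta)^TW(\theta)^{-1}y$ and $U=y^TW(\theta)^{-1}y$. Then

$$\dot U=-2\mu U-|v|^2+O(|y|^3)\le-\mu U$$

near $\Gamma$. The small sublevel sets of $U$ are the required tori. Extend the feedback to $\mathbb R^n$ by a cutoff. ∎

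**Lemma 5.** *If (ii) holds, there are a solid torus $N\subset B_\varepsilon$ with $0\in\operatorname{int}N$ and a smooth feedback $\kappa$ such that $|\kappa|<\varepsilon$ on $N$ and $f(x,\kappa(x))$ points strictly inward on $\partial N$.*

*Proof. Step 1: recurrence.* By Lemma 2, each $y\in Q$ satisfies $y\rightsquigarrow z$ for some $z\in Q$. By openness and compactness, all these targets can be taken from one finite subset of $Q$. Start at $0$ and pass repeatedly to a target. Some target $z$ repeats, so $0\rightsquigarrow z\rightsquigarrow z$. By openness there is an open ball $O$, not containing $0$, such that

$$0\rightsquigarrow y\quad\text{and}\quad y\rightsquigarrow y'\qquad\text{for all }y,y'\in O.$$

For each $y\in B_\varepsilon$ there is also $u_y\in B_\varepsilon$ with $f(y,u_y)\ne0$. Otherwise all the fields in (A2) and all their brackets would vanish at $y$.

*Step 2: an attracting circle.* Fix $z\in O$. Take a regular arc from $z$ to itself whose input equals $u_z$ near both ends. Traverse it twice and apply Lemma 3 with $C=\{0,z\}$. The resulting input extends smoothly and periodically. The trajectory has nonzero velocity at $z$ as well, so it is an embedded circle $\Gamma$ through $z$ that avoids $0$. Let $\kappa_0$ be given by Lemma 4.

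*Step 3: placing the origin in the basin.* Choose $z'\in O\setminus\Gamma$ close to $z$. The solution $\zeta$ of $\dot x=f(x,\kappa_0(x))$ with $\zeta(0)=z'$ converges to $\Gamma$. For $t\ge0$ it stays where $0<|x|<\varepsilon$ and $|\kappa_0(x)|<\varepsilon$. By uniqueness it avoids $\Gamma$. It is therefore neither stationary nor periodic, and so it is an injective immersion.

Concatenate regular arcs $0\rightsquigarrow z'\rightsquigarrow z'$ into a smooth arc on some interval $[a,0]$. By Lemma 2 we may take its input to be $u_0$ near $a$ and $\kappa_0(\zeta(t))$ near $0$. Apply Lemma 3 with

$$C=\{0\}\cup\Gamma\cup\zeta([0,\infty)),$$

and continue the result by $\zeta$. We obtain a smooth solution $(\sigma,u_\sigma)$ on $[a,\infty)$ with $\sigma(a)=0$. The curve $\sigma$ is an injective immersion avoiding $\Gamma$.

The function $h(t)=u_\sigma(t)-\kappa_0(\sigma(t))$ vanishes for $t\ge0$. Since $\sigma|_{[a,1]}$ is an embedding, there is a smooth $H:\mathbb R^n\to\mathbb R^m$ with $H\circ\sigma=h$ on $[a,1]$. Choose a smooth cutoff $\chi$ equal to $1$ on $\sigma([a,0])$ and to $0$ near the disjoint compact set $\Gamma\cup\sigma([1,\infty))$.

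The feedback $\kappa=\kappa_0+\chi H$ agrees with $\kappa_0$ near $\Gamma$, and $\kappa\circ\sigma=u_\sigma$ on $[a,\infty)$. Thus $\sigma$ is the closed-loop trajectory of the origin.

*Step 4: the torus.* The open set $\Omega=\{x\in B_\varepsilon:|\kappa(x)|<\varepsilon\}$ contains $\Gamma$ and $\sigma$. Multiply $f(x,\kappa(x))$ by a smooth function that is positive on $\Omega$ and zero elsewhere. The resulting field has a complete flow $\phi_t$ preserving $\Omega$.

Take a torus $N_0\subset\Omega$ from Lemma 4, so thin that $\kappa=\kappa_0$ on it. For some $t_1$ we have $\phi_{t_1}(0)\in\operatorname{int}N_0$. Then $N=\phi_{-t_1}(N_0)$ is a solid torus in $\Omega$ with $0$ in its interior. A flow preserves its own vector field, so the field points strictly inward on $\partial N$. ∎

**(ii)⇒(iii).** Apply Lemma 5 with successive radii $\varepsilon_k\downarrow0$, obtaining $N_k$ and $\kappa_k$. Choose the radii so that $\overline B_{\varepsilon_{k+1}}\subset\operatorname{int}N_k$. Take smooth $\chi_k$ with values in $[0,1]$, equal to $1$ near $\partial N_k$ and compactly supported in

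$$\{\varepsilon_{k+1}<|x|<\varepsilon_k,\ |\kappa_k(x)|<\varepsilon_k\}.$$

These supports are disjoint. Hence $u^*=\sum_k\chi_k\kappa_k$ is smooth away from $0$, and $|u^*|\le\varepsilon_k$ on $B_{\varepsilon_k}$. In particular, $u^*$ is continuous and $u^*(0)=0$.

Let $s_k$ be the signed distance to $\partial N_k$, negative inside. On a compact collar of $\partial N_k$, the quantity $\nabla s_k\cdot f(x,u^*(x))$ is bounded above by a negative constant. By uniform continuity, $s_k$ decreases there along every solution of (3) once $\|w\|$ and $\|\eta\|$ are small enough. Such solutions cannot leave $N_k$, which is a neighborhood of $0$ inside $B_{\varepsilon_k}$. This proves (iii).

For a driftless system, multiplying $\kappa_k$ by a positive constant preserves the inward direction. Choose these constants in $(0,1]$ so that the $k$th summand has $C^k$ norm at most $2^{-k}$. Then $u^*$ is smooth on $\mathbb R^n$.

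**(iii)⇒(i).** Choose $\varepsilon'\le\varepsilon$ with $|u^*|<\varepsilon/2$ on $\overline B_{\varepsilon'}$, and let $\delta$ correspond to $\varepsilon'$ in (3). Choose a smooth $\kappa$ such that, on this ball,

$$|\kappa-u^*|<\varepsilon/2,\qquad |f(x,\kappa(x))-f(x,u^*(x))|<\delta/2.$$

Use $u=\kappa(x)$ and let $\|w\|\le\delta/2$. Until it reaches $|x|=\varepsilon'$, the solution from $0$ also solves (3) with $\eta=0$ and a disturbance of size at most $\delta$. It therefore never reaches that sphere. Uniqueness of solutions makes $w\mapsto u$ causal.

**(i)⇒(ii).** Let $K\subset\overline B_\varepsilon$ be the closure of the set of states visited under the controller in (i), over all $\|w\|\le\delta$. Let $x\notin K$, let $y\in K$ be a nearest point, and put $p=(x-y)/|x-y|$. We claim that

$$\min_{|u|\le\varepsilon}p\cdot f(y,u)\le-\delta. \tag{5}$$

Otherwise there is $c>0$ such that $(x-z)\cdot(f(z,u)+\delta p)\ge c$ for all $|u|\le\varepsilon$ and all $z$ in a neighborhood of $y$. Take a run that visits a point $y'$ close to $y$ at time $t_1$, and replace its disturbance after $t_1$ by $\delta p$. By causality, the new run $z(t)$ still satisfies $z(t_1)=y'$.

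Its speed is bounded, so it stays in that neighborhood for a time $t_2>0$ independent of $y'$. During this time $|x-z(t)|^2$ drops by at least $2ct_2$. For $y'$ close enough to $y$, we obtain a point of $K$ nearer to $x$ than $y$ is. This contradiction proves (5).

Let $L$ be a Lipschitz constant of $f$ in $x$ on $\overline B_{2\varepsilon}\times\overline B_\varepsilon$. Choose $0<\ell<\varepsilon$ with $L\ell<\delta$, and put $Q=\{x:\operatorname{dist}(x,K)\le\ell\}$.

If $\operatorname{dist}(x,K)<\ell$, a short arc with $u=0$ ends in $\operatorname{int}Q$. If the distance equals $\ell$, the input from (5) gives $p\cdot f(x,u)\le-\delta+L\ell<0$. Applied briefly, it moves $x$ closer to $y$ and hence into $\operatorname{int}Q$. These are $3\varepsilon$-arcs, and $\varepsilon$ is arbitrary, so (ii) holds.

**The control-affine case.** Since $g_0(0)=0$, assumption (A2) forces some other $g_i$, say $g_1$, to be nonzero at $0$. Choose local coordinates with $g_1=\partial/\partial x_1$. Then $\partial f_1/\partial u_1=1$, and $f_2,\dots,f_n$ do not depend on $u_1$.

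These last components cannot all be flat at a point $(x,u)$ near the origin. If they were, components $2,\dots,n$ of every $g_i$ and of every bracket would be flat at $x$, contradicting the rank condition. Hence every point of $Z$ near the origin belongs to one of the countably many sets

$$\{f_1=0,\ \partial^\alpha f_j=0,\ d(\partial^\alpha f_j)\ne0\},\qquad j\ge2,$$

where $\alpha$ is a multi-index in $(x,u)$. Each is a submanifold of codimension two, because only $df_1$ has a $du_1$ component. This gives (A3) and completes the proof of Theorem 1. ∎

## 3. Analysis of the case with a homogeneous approximation

Theorem 1 does not say how the state bound depends on the disturbance. A scaling structure supplies this information, because a single torus can then be reused at all scales.

Take positive weights $r_0,r_1,\dots,r_n$ and a number $\tau$ with $r_i+\tau>0$ for $1\le i\le n$. Put

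$$D_\lambda x=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n),\qquad \rho(x)=\max_i|x_i|^{1/r_i}.$$

We say that $\hat f$ is a *homogeneous approximation* of $f$ if

$$f^\lambda(x,u):=\lambda^{-\tau}D_{1/\lambda}f(D_\lambda x,\lambda^{r_0}u)\longrightarrow\hat f(x,u) \tag{6}$$

locally uniformly as $\lambda\downarrow0$.

Suppose $\hat f$ satisfies (A1)–(A3) and (ii), and let $N$ and $\kappa$ be given by Lemma 5 for $\hat f$. Choose $0<a<b$ with $\{\rho\le a\}\subset\operatorname{int}N$ and $N\subset\{\rho<b\}$. Cut off $\kappa$, without changing it near $\partial N$, so that its support lies in $\{a<\rho<b\}$. With $q=a/b$, define

$$u^*(x)=\sum_{k\in\mathbb Z}q^{kr_0}\kappa(D_{q^{-k}}x). \tag{7}$$

The summands have disjoint supports. Thus $u^*$ is smooth away from $0$, satisfies $u^*(D_qx)=q^{r_0}u^*(x)$, and is bounded by a constant times $\rho^{r_0}$.

For a solution of (3), set

$$\Delta=\max\Big\{\rho(x(0)),\ \|\rho(\eta)\|,\ \max_i\|w_i\|^{1/(r_i+\tau)}\Big\}.$$

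If $\lambda=q^k$ and $y=D_{1/\lambda}x$, then

$$\lambda^{-\tau}\dot y=f^\lambda\big(y,u^*(y+D_{1/\lambda}\eta)\big)+\lambda^{-\tau}D_{1/\lambda}w.$$

By (6), there are $c,\lambda_0>0$ with the following property. Whenever $\lambda\le\lambda_0$ and $\Delta\le c\lambda$, we have $y(0)\in N$, and the right side points strictly inward on a collar of $\partial N$. Hence $y$ stays in $N$, and $\rho(x(t))<b\lambda$.

For small $\Delta>0$, choose $k$ with $cq\lambda<\Delta\le c\lambda$. This gives $\rho(x(t))\le b\Delta/(cq)$. For $\Delta=0$, let $k\to\infty$. If $f=\hat f$, then $f^\lambda=f$ for every $\lambda$, and no smallness is needed. Since $\rho(x+\eta)$ is at most a constant times $\rho(x)+\rho(\eta)$, the input is bounded as well. We have proved the following result.

**Theorem 2.** *Suppose $f$ has a homogeneous approximation $\hat f$ satisfying (A1)–(A3) and (ii). Then (7) is a total stabilizer. There are $C,\Delta_0>0$ such that every solution of (3) with $\Delta\le\Delta_0$ satisfies*

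$$\|\rho(x)\|\le C\Delta,\qquad \|u\|\le C\Delta^{r_0},$$

*where $u=u^*(x+\eta)$. If $f=\hat f$, the bounds hold for all finite $\Delta$.*

This covers every smooth driftless system with $n\ge3$ whose brackets of length at most $r$ span $\mathbb R^n$ at the origin. In privileged coordinates there are weights $1\le r_i\le r$ such that (6) holds with $r_0=1$ and $\tau=0$, and the limit is a polynomial driftless system satisfying (A2) (Bellaïche, 1996). A local coordinate change alters the sizes of $x$, $w$ and $\eta$ by bounded factors. Hence, for small data,

$$\|x\|+\|u\|\le C\big(|x(0)|+\|w\|+\|\eta\|\big)^{1/r}.$$

**Example 1.** For the chained system (2), the torus can be written explicitly. Put

$$y_1=x_1-1,\qquad y_2=x_2,\qquad y_3=2x_3-y_1y_2,\qquad s=y_1^2+y_2^2-1.$$

The set $N=\{s^2+y_3^2\le1/4\}$ is a solid torus whose central circle passes through $x=0$. The feedback

$$\kappa=-s\,(y_1,y_2)-y_3\,(y_2,-y_1)$$

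gives $\dot s=-2s(1+s)$ and $\dot y_3=-y_3(1+s)$. On $\partial N$, therefore,

$$\frac{d}{dt}(s^2+y_3^2)=-(1+s)(4s^2+2y_3^2)\le-\tfrac14.$$

The system is homogeneous with $(r_1,r_2,r_3)=(1,1,2)$, $r_0=1$ and $\tau=0$. If $\rho\le1/8$, then $|s|\le9/32$ and $|y_3|\le11/64$, so $x\in\operatorname{int}N$. Also $\rho<3$ on $N$. We may thus use (7) with $q=1/24$. With $\eta=0$, every initial state and every bounded disturbance give

$$\rho(x(t))+|u(t)|\le C\max\big\{\rho(x(0)),\ \|w_1\|,\ \|w_2\|,\ \|w_3\|^{1/2}\big\}\qquad(t\ge0).$$

No controller can improve the square root. If $\rho(x)+|u|\le R$ for all time under $w=(0,0,\delta)$, then $\dot x_3\ge\delta-R^2$, which forces $R\ge\sqrt\delta$.

**Remark 1.** None of the assumptions $n\ge3$, (A2) and (A3) can be deleted from Theorem 1.

We first show that, for any total stabilizer in dimension at least two, $F=f(\cdot,u^*(\cdot))$ points strictly into the region bounded by some compact connected hypersurface $\Sigma$. Let $K$ be the closure of the set reachable from $0$ by $\dot x=F(x)+w$ with $\|w\|\le\delta$. It is compact for small $\delta$. The argument for (5) gives $p\cdot F(y)\le-\delta$.

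Hence $d=\operatorname{dist}(\cdot,K)$ satisfies $\nabla d\cdot F\le-\delta/2$ almost everywhere on $\{0<d<\ell\}$, for small $\ell$. A sufficiently fine mollification $\tilde d$ then has $\nabla\tilde d\cdot F<0$ on $\{\tilde d=\ell/2\}$. Take for $\Sigma$ the component of this level set through a point of largest norm.

a) The system $\dot x=(u_1,\ u_2^2-u_1^2)$ meets every assumption except $n\ge3$. It satisfies (ii), because the velocities $(\pm s,-s^2)$ and $(0,s^2)$ positively span the plane. An inward field on the curve $\Sigma$ has degree one, so it takes every direction. But $f$ never has direction $(0,-1)$.

b) The system $\dot z=uz^2$, $\dot x_3=-x_3$, with $z\in\mathbb C$ and $u\in\mathbb R$, meets every assumption except (A2). Its first equation is the example of Artstein (1983). Since $(1/z)^{\cdot}=-u$, a small constant input of suitable sign makes $|z|$ decrease to zero, so (ii) holds. A total stabilizer would restrict to one on the plane $x_3=0$. There $u^*z^2$ has even degree on any closed curve on which it does not vanish, so it cannot point inward along $\Sigma$.

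c) The system $\dot x=(u,u^3,u^5)$ meets every assumption except (A3). Its small velocities form a symmetric spanning set, so (ii) holds. A total stabilizer would be nonzero, and hence of constant sign, on $\Sigma$. Then $F$ could not point inward at both the maximum and the minimum of $x_1$ on $\Sigma$.

Finally, continuity at the origin cannot in general be improved to $C^1$. The system $\dot x=(u_1,\ x_2-x_1^3,\ u_2)$ is the locally controllable example of Kawski (1989) with a separate integrator added, so Corollary 1 applies. Every $C^1$ feedback vanishing at $0$ leaves the eigenvalue $1$ in its linearization.

## 4. Conclusions

Under (A1)–(A3), a continuous static feedback can keep the state and input small in the presence of small persistent disturbances exactly when a causal controller can. The test is an open-loop recurrence condition, which local controllability implies. In this class, failure of Brockett's condition prevents asymptotic stability, but it does not prevent Lyapunov stability that is robust to disturbances and measurement errors.

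The feedbacks constructed here use infinitely many cutoffs accumulating at the origin. We do not know whether the chained system (2) has a real-analytic total stabilizer.
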